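\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\proof}{\noindent{\bf Proof}. }
\newcommand{\qed}{~\hfill$\square$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\textbf{Lifetimes of W-stationary points in mathematical programs with switching constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Every nondegenerate W-stationary point of a mathematical program with switching constraints (MPSC) changes the topology of the lower level sets. Already for a strictly convex objective, $k$ switching constraints produce $3^k$ such points. We ask how far the level has to rise until such a change is undone. For separable MPSC with $d$ budget constraints, this lifetime is at most the sum of the $d+1$ largest costs of shutting down a single switch, whatever the W-index and whatever $k$. The number $d+1$ is optimal for every $d$. The proof rests on a homotopy version of the Shapley--Folkman lemma. We also treat linear switching control problems with convex state cost and time step $h$. For ordinary differential equations all lifetimes are $O(h)$, and this order is optimal. For parabolic equations they are $O(h\log^2 h)$, uniformly in the spatial mesh. These rates hold although every continuous rounding of relaxed controls has an integrated error of order at least $\sqrt h$.
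\end{abstract}

\section{Introduction}

The object of this paper is the mathematical program with switching constraints
\begin{equation}\label{eq:mpsc}
 \mbox{MPSC}:\quad \min\, f(x)\quad\mbox{s.t.}\quad x\in M=\left\{x\in X^k \,\middle|\, g_j(x)\ge 0,\ j\in J\right\}.
\end{equation}
Here $x=(x_1,\ldots,x_k)$ consists of $k$ blocks $x_m=(u_m,v_m)$, each from the cross
\[
 X=\left\{(u,v)\in[-1,1]^2 \,\middle|\, u\cdot v=0\right\}.
\]
A block models a unit, or a time step, in which at most one of two controls may act, see \cite{mehlitz,kanzow}. Shikhman \cite{shikhman} developed Morse theory for the lower level sets
\[
 M^a=\{x\in M \mid f(x)\le a\}.
\]
He showed that a cell is attached to $M^a$ at each nondegenerate W-stationary point. Its dimension is the W-index, to which every bi-active switching constraint contributes, regardless of the signs of its multipliers. Topologically relevant points are therefore abundant. A strictly convex function on $X^k$ typically has $3^k$ of them, with all W-indices from $0$ to $k$, see Example \ref{ex:convex}.

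The cell-attachment theorem does not tell whether these changes last. Likewise, the mountain pass theorem of \cite{shikhman} counts saddle points, but does not bound their height. The same applies to the later results for related constraints in \cite{laemmel,shikhman2}. Our question is:
\begin{quote}
If a W-stationary point creates a component or a hole in the lower level set, how far must the level rise until it disappears?
\end{quote}
We call this difference of levels the {\bf lifetime} of the point. For a local minimizer it is the height of the lowest mountain pass leading to a better point.

We answer the question for two classes of MPSC. The first has a separable objective and $d$ separable budget constraints. Let $\rho$ be the largest cost of shutting down one block. Theorem \ref{thm:budget} shows that $M^a$ can be contracted to a point inside $M^{a+\delta}$ for every $\delta>(d+1)\rho$. Hence, {\bf all lifetimes are at most $(d+1)\rho$, independently of $k$ and of the W-index}, while the values of $f$ may spread over a range of order $k\rho$. By Theorem \ref{thm:sharp}, {\bf the factor $d+1$ is optimal}.

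The second class consists of linear switching control problems with convex state cost and time step $h=1/k$. Now the blocks interact through the whole trajectory, whose dimension grows with $k$. Theorem \ref{thm:control} shows that only the approximate dimension of the set of states reachable at a single time matters. This gives {\bf lifetimes $O(h)$ for ordinary differential equations and $O(h\log^2h)$ for parabolic equations}, see Corollary \ref{cor:rates}. Thus, mesh refinement produces exponentially many W-stationary points, but their lifetimes tend to zero uniformly.

The closest earlier results concern optimal values. The Shapley--Folkman lemma \cite{starr} was used by Aubin and Ekeland \cite{aubin} to bound the duality gap of separable problems. Udell and Boyd \cite{udell} obtained the tight bound, which is the sum of the $d$ largest nonconvexities of the blocks. For further developments see \cite{bi,bonnans,dey}. In optimal control, sum-up rounding approximates a relaxed control with integrated error $O(h)$, see \cite{sager}. These methods round one point at a time. To fill a hole of $M^a$ one has to round a family with up to $k$ parameters continuously, and this is harder: by Proposition \ref{prop:sqrt}, continuity raises the rounding error from order $h$ to order at least $\sqrt h$. We get around this by Bellman's principle, which reduces the task to families with few parameters. A related effect for paths, the asymptotic connectedness of lower level sets of wide neural networks, was found by Freeman and Bruna \cite{freeman}. We are not aware of earlier lifetime bounds for MPSC, nor of Shapley--Folkman bounds for the higher homology of lower level sets. Our argument also gives the latter for the problems of \cite{udell} with polyhedral blocks, see Remark \ref{rem:ub}.

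Section 2 introduces lifetimes and reduces their estimation to the construction of one homotopy. Section 3 deals with budget constraints, and Section 4 with switching control.

We write $t_+=\max\{t,0\}$, $e_j$ for the $j$-th unit vector, $\mathbf 1$ for the vector of ones, and $\|\cdot\|_\infty$ for the maximum norm. Inequalities between vectors are meant componentwise. A contraction of a space $M$ is a continuous map $H:[0,1]\times M\to M$ such that $H(0,\cdot)$ is the identity and $H(1,\cdot)$ is constant.

\section{Lifetimes and auxiliary results}

We first specialize the notions of \cite{mehlitz,shikhman} to (\ref{eq:mpsc}). For this purpose let $f$ and $g_j$ be of class $C^2$, and count the bounds $1\pm u_m\ge0$, $1\pm v_m\ge 0$ among the constraints $g_j\ge0$. Those of the functions $g_j,u_m,v_m$ which vanish at $\bar x\in M$ are called active. The block $m$ is bi-active if $\bar x_m=0$. The linear independence constraint qualification (LICQ) requires the derivatives of the active functions to be linearly independent.

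\begin{definition}[W-stationarity, cf. \cite{mehlitz,shikhman}]
A point $\bar x\in M$ is W-stationary if $Df(\bar x)$ is a linear combination of the derivatives of the active functions, with nonnegative multipliers for the $g_j$. It is nondegenerate if, in addition,
\begin{itemize}
\item[] ND1: LICQ holds at $\bar x$,
\item[] ND2: the multipliers of the active $g_j$ are positive,
\item[] ND3: both multipliers of each bi-active block are nonzero,
\item[] ND4: the Hessian of the Lagrange function, restricted to the common kernel of the active derivatives, is nonsingular.
\end{itemize}
Its W-index is then the number of bi-active blocks plus the number of negative eigenvalues of the restricted Hessian.
\end{definition}

We call MPSC {\bf regular} if LICQ holds on $M$, and the W-stationary points are nondegenerate and have pairwise different values. Since $M$ is compact, there are then finitely many of them. The local minimizers are those of W-index zero.

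\begin{theorem}[Morse theory, {\cite[Section 3]{shikhman}}]\label{thm:morse}
Let MPSC be regular, and let $a<a'$ not be W-stationary values. If there is no W-stationary value between them, then $M^a$ is a strong deformation retract of $M^{a'}$. If there is exactly one, with W-index $w$, then, up to homotopy equivalence, $M^{a'}$ arises from $M^a$ by attaching a $w$-cell.
\end{theorem}

\begin{example}[Convex objective]\label{ex:convex}
Let MPSC be regular with $M=X^k$ and $f$ strictly convex. Confine each block to the $u$-axis, to the $v$-axis, or to the origin. Each of these $3^k$ convex problems has a unique solution, which is W-stationary. By ND3, its blocks confined to an axis do not vanish, so the solutions are distinct. Conversely, every W-stationary point solves the convex problem given by its own zero pattern. Hence, exactly $\binom kw 2^{k-w}$ points have W-index $w$. \qed
\end{example}

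Lifetimes are defined by the usual pairing of persistent homology \cite{barannikov,zomorodian}. Let $x^1,\ldots,x^N$ be the W-stationary points of a regular MPSC, and choose levels
\[
 a_0<f(x^1)<a_1<\cdots<f(x^N)<a_N.
\]
Over a fixed field, the homology spaces in the sequence
\[
 0=H_*(M^{a_0})\longrightarrow H_*(M^{a_1})\longrightarrow\cdots\longrightarrow H_*(M^{a_N})=H_*(M)
\]
have homogeneous bases such that each map sends some basis classes to zero and the others to distinct basis classes. By Theorem \ref{thm:morse}, a point of W-index $w$ either creates one basis class of degree $w$ or annihilates one of degree $w-1$.

\begin{definition}[Lifetime]
If $x^j$ annihilates the class created by $x^i$, then $(x^i,x^j)$ is called a pair, and $f(x^j)-f(x^i)$ is its lifetime.
\end{definition}

The pairs do not depend on the choice of bases, and their W-indices are of the form $(w,w+1)$. All lifetimes will be estimated through the following quantity. It needs neither smoothness nor regularity.

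\begin{definition}[Overshoot]
The overshoot $\Delta$ of MPSC is the infimum of all $\delta\ge0$ for which $M$ has a contraction $H$ with
\[
 f(H(t,x))\le f(x)+\delta\quad\mbox{for all } t\in[0,1],\ x\in M.
\]
\end{definition}

\begin{lemma}[Overshoot and lifetimes]\label{lem:life}
Let $\Delta<\infty$.
\begin{itemize}
\item[(a)] For $\delta>\Delta$ and $M^a\neq\emptyset$, the inclusion $M^a\subset M^{a+\delta}$ is null-homotopic.
\item[(b)] If MPSC is regular, then every W-stationary point except the global minimizer belongs to a pair, and all lifetimes are at most $\Delta$.
\item[(c)] Suppose that $a<a'$ and that two points of $M^a$ cannot be joined by a path in $M^{a'}$. Then $\Delta\ge a'-a$. If MPSC is regular, some pair with W-indices $(0,1)$ has lifetime at least $a'-a$.
\end{itemize}
\end{lemma}

\proof (a) Restrict a contraction belonging to $\delta$ to $M^a$.

(b) Since $M$ is contractible, only the class created by the global minimizer $x^1$ survives. Suppose that a pair $(x^i,x^j)$ has lifetime greater than some $\delta>\Delta$. Choose nonstationary levels with $f(x^i)<a<a+\delta<f(x^j)$. The classes of $x^1$ and $x^i$ show that $H_*(M^a)\to H_*(M^{a+\delta})$ has rank at least two. This contradicts (a).

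(c) The first claim follows from (a). For nonstationary levels $\alpha<\alpha'$ in $(a,a')$, the map $H_0(M^\alpha)\to H_0(M^{\alpha'})$ has rank at least two. Hence, a class of degree zero is created below $\alpha$ and annihilated above $\alpha'$. Now let $\alpha\to a$ and $\alpha'\to a'$. \qed

\section{Budget constraints}

In this section MPSC has the form
\begin{equation}\label{eq:budget}
 \min\, f(x)=\sum_{m=1}^k f_m(x_m)\quad\mbox{s.t.}\quad r(x)=\sum_{m=1}^k r_m(x_m)\le b,\quad x\in X^k,
\end{equation}
with continuous $f_m:X\to\R$ and $r_m:X\to\R^d$. We think of $r_m$ as the consumption of $d$ resources by block $m$.

\begin{assumption}\label{ass}
We have $b>0$, and $0\le r_m(t\xi)\le t\, r_m(\xi)$ for all $m$, $\xi\in X$, and $t\in[0,1]$.
\end{assumption}

The condition on $r_m$ holds, for instance, if its components are convex, nonnegative, and vanish at the origin. Some condition of this kind is needed, since the single constraint $u_1+v_1\ge 1/2$ already disconnects the feasible set. The {\bf shutdown cost} of block $m$ is
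\[
 \rho_m=\max\left\{f_m(t\xi)-f_m(\xi)\mid \xi\in X,\ t\in[0,1]\right\}.
\]
For convex $f_m$ it equals $f_m(0)-\min_X f_m$.

We start with a statement on polytopes. The sections in its first step are familiar from parametric linear programming and from the theory of fiber polytopes \cite{billera}. The dimension count there is that of the Shapley--Folkman lemma, cf. \cite{udell}. The new ingredient is the second step, which deforms the identity into such a section at the price of one more exceptional block.

\begin{lemma}[Shapley--Folkman homotopy]\label{lem:sf}
Let $K=K_1\times\cdots\times K_k$ be a product of polytopes and $z^*\in K$. Let $Az=\sum_m A_mz_m\in\R^d$ and $cz=\sum_m c_mz_m\in\R$ be linear. Then $K$ has a contraction $Z$ such that for all $t\in[0,1]$ and $z\in K$:
\begin{itemize}
\item[(i)] $AZ(t,z)$ lies on the segment between $Az$ and $Az^*$,
\item[(ii)] $cZ(t,z)\le\max\{cz,cz^*\}$,
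\item[(iii)] for all but at most $d+1$ indices $m$, the block $Z_m(t,z)$ equals $z_m$ or is a vertex of $K_m$.
\end{itemize}
\end{lemma}

\proof For $0\le m\le k$ put $K^m=K_{m+1}\times\cdots\times K_k$, where $K^k$ is a point. We apply $A$ and $c$ to elements of $K^m$ by summing over the blocks present.

{\bf Step 1: Optimal tails.} Order the points $z\in K^m$ lexicographically by the vector $(cz,z_{m+1},\ldots,z_k)$. For $s\in AK^m$ let $\sigma_m(s)$ be the least point of the fiber $\{z\in K^m\mid Az=s\}$. The function $s\mapsto c\sigma_m(s)$ is the optimal value of a linear program with right-hand side $s$, hence convex.

Let $F$ be the face of $K^m$ containing $z=\sigma_m(s)$ in its relative interior. Suppose that a direction $e\ne0$ parallel to $F$ satisfies $Ae=0$. Then $z\pm\eps e$ lie in the fiber of $z$ for small $\eps>0$, and one of them precedes $z$. This is impossible, so $\dim F\le d$. Since $F$ is a product of faces, at most $d$ blocks of $\sigma_m(s)$ are not vertices.

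Moreover, every $z'\in F$ is the least point of its own fiber. Indeed, if $z''$ preceded $z'$ in that fiber, then $z+\eps(z''-z')$ would belong to $K^m$ for small $\eps>0$, lie in the fiber of $z$, and precede $z$. Thus, the image of $\sigma_m$ is a union of faces, hence compact. It is mapped by $A$ continuously and bijectively onto $AK^m$. The inverse $\sigma_m$ is therefore continuous.

{\bf Step 2: Sweep.} Define
\[
 G_m(z)=\Big(z_1,\ldots,z_m,\ \sigma_m\Big(\sum_{i>m}A_iz_i\Big)\Big),\quad 0\le m\le k.
\]
Then $AG_m(z)=Az$ and $cG_m(z)\le cz$. The map $G_k$ is the identity, and $G_0(z)=\sigma_0(Az)$. We connect $G_m$ with $G_{m-1}$ as follows. Put $s=\sum_{i\ge m}A_iz_i$, and let $\nu\in K_m$ be the first block of $\sigma_{m-1}(s)$. Points of $K^{m-1}$ with the same first block are ordered like their tails. This gives Bellman's principle
\begin{equation}\label{eq:bellman}
 \sigma_{m-1}(s)=\left(\nu,\ \sigma_m(s-A_m\nu)\right).
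\end{equation}
Set $\nu_t=(1-t)z_m+t\nu$. The vector $s-A_m\nu_t$ belongs to the convex set $AK^m$ for $t=0$ and $t=1$, hence for all $t\in[0,1]$. So the point
\[
 \left(z_1,\ldots,z_{m-1},\ \nu_t,\ \sigma_m(s-A_m\nu_t)\right)
\]
is well defined and continuous in $(t,z)$. By (\ref{eq:bellman}) it moves from $G_m(z)$ to $G_{m-1}(z)$. Its image under $A$ stays equal to $Az$. Its image under $c$ is convex in $t$ and at most $cz$ at both ends. The only possible exceptions to (iii) are block $m$ and at most $d$ blocks of the tail. We perform these homotopies for $m=k,\ldots,1$.

{\bf Step 3: Conclusion.} Continue with $\sigma_0((1-t)Az+tAz^*)$, which ends in a constant map. Here (i) is clear, (ii) follows from the convexity of $c\sigma_0$, and (iii) from Step 1. \qed

To return from polytopes to the cross, we shut down the exceptional blocks in a continuous way. For a single point this resembles the discarding of fractional items in knapsack problems \cite{frieze}.

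\begin{theorem}[Lifetimes under budget constraints]\label{thm:budget}
Let Assumption \ref{ass} hold, and number the blocks so that $\rho_1\ge\cdots\ge\rho_k$. Then the overshoot of (\ref{eq:budget}) satisfies
\begin{equation}\label{eq:main}
 \Delta\le\sum_{m=1}^{\min\{k,d+1\}}\rho_m.
\end{equation}
If (\ref{eq:budget}) is regular, all W-stationary points except the global minimizer are paired, and this sum bounds the lifetime of every pair.
\end{theorem}

\proof Denote the sum in (\ref{eq:main}) by $\bar\rho$ and fix $\eps>0$.

{\bf Step 1: Lifting.} Consider the compact sets
\[
 \Gamma_m=\left\{(\xi,r_m(\xi),f_m(\xi))\mid \xi\in X\right\}\subset\R^2\times\R^d\times\R.
\]
We write the points of this space as $\zeta=(\zeta^x,\zeta^r,\zeta^f)$ and use the maximum norm. The map
\[
 \pi(u,v)=\big(\sign(u)\min\{1,(|u|-|v|)_+\},\ \sign(v)\min\{1,(|v|-|u|)_+\}\big)
\]
is a continuous retraction of $\R^2$ onto $X$. By compactness there is $\eta\in(0,\eps)$ such that, for every $m$, the inequality $\dist(\zeta,\Gamma_m)\le2\eta$ implies
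\begin{equation}\label{eq:near}
 r_m(\pi(\zeta^x))\le \zeta^r+\eps\mathbf 1,\qquad f_m(\pi(\zeta^x))\le\zeta^f+\eps.
\end{equation}
Cover $\Gamma_m$ by finitely many closed cubes of radius $\eta$ with centers in $\Gamma_m$, and let $K_m$ be their convex hull. This polytope contains $\Gamma_m$, and its vertices are within distance $\eta$ of $\Gamma_m$. All $\zeta\in K_m$ satisfy
\begin{equation}\label{eq:far}
 \zeta^r\ge-\eta\mathbf 1,\qquad \zeta^f\ge\min_X f_m-\eta.
\end{equation}

{\bf Step 2: Shutdown.} Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\eta]$ and to $0$ on $[2\eta,\infty)$. Define $R_m:K_m\to X$ by
\[
 R_m(\zeta)=\chi(\dist(\zeta,\Gamma_m))\cdot\pi(\zeta^x).
\]
Then $R_m(\zeta)=\zeta^x$ on $\Gamma_m$. We claim that on $K_m$
\begin{equation}\label{eq:round}
 r_m(R_m(\zeta))\le\zeta^r+\eps\mathbf 1,\qquad f_m(R_m(\zeta))\le\zeta^f+\eps+\rho_m.
\end{equation}
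If $\dist(\zeta,\Gamma_m)\le2\eta$, this follows from (\ref{eq:near}), Assumption \ref{ass}, and the definition of $\rho_m$. Otherwise $R_m(\zeta)=0$, and it follows from (\ref{eq:far}), since $r_m(0)=0$ and $f_m(0)\le\min_Xf_m+\rho_m$. By (\ref{eq:near}), the term $\rho_m$ can be omitted if $\dist(\zeta,\Gamma_m)\le\eta$. In particular, it can be omitted on $\Gamma_m$ and at the vertices of $K_m$.

{\bf Step 3: Contraction.} For $x\in M$ let $\hat x\in\prod_m\Gamma_m$ be its lift. Apply Lemma \ref{lem:sf} with $A_m\zeta=\zeta^r$, $c_m\zeta=\zeta^f$, and $z^*$ the lift of a global minimizer. Define $\widetilde H:[0,1]\times M\to X^k$ by
\[
 \widetilde H_m(t,x)=R_m(Z_m(t,\hat x)).
\]
This map starts at the inclusion of $M$ and ends in a constant. Properties (i)--(iii) and (\ref{eq:round}) give
\[
 r(\widetilde H(t,x))\le b+k\eps\mathbf 1,\qquad f(\widetilde H(t,x))\le f(x)+\bar\rho+k\eps.
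\]
It remains to restore feasibility. Let $r^j$ be the components of $r$. By Assumption \ref{ass},
\[
 S(x)=\frac{x}{\max\{1,r^1(x)/b_1,\ldots,r^d(x)/b_d\}}
\]
is a retraction of $X^k$ onto $M$. Thus, $S\circ\widetilde H$ is a contraction of $M$. The map $S$ moves $\widetilde H(t,x)$ by at most $k\eps/\min_jb_j$, and it is the identity if $d=0$. Since $f$ is uniformly continuous on $X^k$, we obtain (\ref{eq:main}) as $\eps\to0$. \qed

The next result shows that all $d+1$ terms are needed, even for mountain passes.

\begin{theorem}[Sharpness]\label{thm:sharp}
For every $d\ge0$ and $\eps>0$ there is a regular problem (\ref{eq:budget}) with polynomial data which satisfies Assumption \ref{ass}, has $\rho_m\le1$ for all $m$, and has a pair with W-indices $(0,1)$ and lifetime at least $d+1-\eps$.
\end{theorem}

\proof Take $N\ge\max\{2,d\}$ and $k=N+d$. Choose any budget with $1\le b_j\le1+\frac1{2N}$, and put
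\[
\begin{array}{lll}
 f_m=-u^2-\left(1-\frac dN\right)v^2,\quad & r_m=\frac1N u^2\,\mathbf 1,\quad & m=1,\ldots,N,\\[4pt]
 f_{N+j}=-u^{4N^2}, & r_{N+j}=u^2e_j, & j=1,\ldots,d.
\end{array}
\]
Assumption \ref{ass} holds, and all $\rho_m$ equal one. Let $x'$ have the first $N$ blocks equal to $(1,0)$ and the others equal to $(0,0)$. Let $x''$ have the first $N$ blocks equal to $(0,1)$ and the others equal to $(1,0)$. Both points are feasible with value $-N$. With
\[
 q=\sum_{m\le N}u_m^2,\qquad \psi=\sum_{m\le N}\left(1-u_m^2-v_m^2\right)
\]
we have
\begin{equation}\label{eq:ex}
 f(x)+N=d+\left(1-\frac dN\right)\psi-\frac dN\,q-\sum_{j=1}^d u_{N+j}^{4N^2}.
\end{equation}

Every path in $M$ from $x'$ to $x''$ has a subpath on which $q$ goes from $2$ to $1$ and stays in $[1,2]$. We claim that $\psi\ge1$ somewhere on this subpath. All summands of $\psi$ are nonnegative on $X^k$, so this is clear if one of the first $N$ blocks becomes bi-active. Otherwise none of them changes its axis, and the set $U=\{m\le N\mid u_m\ne0\}$ is constant. At the start $|U|\ge q=2$, so at the end $\psi\ge|U|-q\ge1$.

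At such a point the budgets force $u_{N+j}^2\le b_j-\frac qN\le1-\frac1{2N}$. Hence $u_{N+j}^{4N^2}\le e^{-N}\le\frac1N$, and (\ref{eq:ex}) yields
\begin{equation}\label{eq:pass}
 f(x)\ge -N+d+1-\frac{4d}N.
\end{equation}

We now make the problem regular. The set $X^k$ is a finite union of relatively open boxes, on each of which the active bounds and the vanishing coordinates are fixed. Sard's theorem, applied on every box to every subfamily of the components of $r$, gives LICQ on $M$ for almost every $b$. Fix such a $b$ in the above range. For each set of active functions, consider the map which sends a feasible point with this active set and a multiplier vector to the gradient of the Lagrange function. It maps a $2k$-dimensional manifold to $\R^{2k}$. Its critical values form a null set, and so do its values at points with a vanishing multiplier. Hence, ND2--ND4 hold after adding almost any linear function to $f$. The derivative of a W-stationary value with respect to this linear function is the W-stationary point itself, so a further small change separates the values.

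These perturbations preserve separability and can be taken arbitrarily small. After scaling $f$ by a factor close to one we have $\rho_m\le 1$ again. For large $N$, the assertion follows from (\ref{eq:pass}) and Lemma \ref{lem:life}(c). \qed

The objective in this proof is nonconvex. Linear growth in $d$ also occurs if switching is the only source of nonconvexity.

\begin{example}[Linear objective]
For $k=d\geq 1$ consider
\[
 \min\,-\sum_{m=1}^d(u_m+v_m)\quad\mbox{s.t.}\quad v_j^2+\frac1d\sum_{m=1}^du_m^2\le1,\ j=1,\ldots,d,\quad x\in X^d.
\]
Here $\rho_m=1$. The points with all blocks $(1,0)$ and with all blocks $(0,1)$ have value $-d$. Every path between them meets $\sum_m u_m^2=d/2$. There, a fraction $\theta\ge1/2$ of the blocks has $u_m\ne0$, and all $|v_j|\le1/\sqrt2$. By the Cauchy--Schwarz inequality,
\[
 -f(x)\le \frac d{\sqrt2}\left(\sqrt\theta+1-\theta\right)\le\frac{2+\sqrt2}4\,d<\frac67\,d.
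\]
Hence $d/7\le\Delta\le d+1$. \qed
\end{example}

\begin{remark}[Separable programs without switching]\label{rem:ub}
Consider, as in \cite{aubin,udell}, the minimization of $\sum_m f_m(x_m)$ subject to $d$ linear equations or inequalities. Let the problem be feasible, let $x_m$ range over a polytope $X_m$, and let $f_m$ be continuous with convex envelope $\conv f_m$. Then (\ref{eq:main}) holds with the nonconvexities $\rho_m=\sup_{X_m}(f_m-\conv f_m)$.

Indeed, cover the graph of $f_m$ by small cubes, intersect them with $X_m\times\R$, and let $K_m$ be the convex hull. Then $f_m(\zeta^x)\le\zeta^f+\eps$ on the graph and at the vertices. Hence $(\conv f_m)(\zeta^x)\le\zeta^f+\eps$ on all of $K_m$. Now apply Lemma \ref{lem:sf} and put $R_m(\zeta)=\zeta^x$. Feasibility is preserved by (i). So one more term than in the duality gap bound of \cite{udell} controls the topology of all lower level sets. \qed
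\end{remark}

\section{Switching control}

Let $h=1/k$, and let $Y$ be a Euclidean space of any finite dimension. Given a linear map $E:Y\to Y$ and vectors $y_0,B_1,B_2\in Y$, a control $x\in X^k$ generates the states
\begin{equation}\label{eq:state}
 y_m=Ey_{m-1}+h\,(u_mB_1+v_mB_2),\quad m=1,\ldots,k.
\end{equation}
We study the MPSC
\begin{equation}\label{eq:control}
 \min\, f(x)=\sum_{m=1}^k\big(\ell_m(y_m)+h\,c_m(x_m)\big)\quad\mbox{s.t.}\quad x\in X^k,
\end{equation}
where $\ell_m:Y\to\R$ is convex and $c_m:X\to\R$ is continuous. Let $Y_m$ be the compact set of states reachable at time $m$.

Four constants will enter the estimates. We put $\beta=\|B_1\|+\|B_2\|$ and choose $\gamma>0$ with $|c_m|\le\gamma$ for all $m$. By $L$ we denote the sum over $m$ of the Lipschitz constants of $\ell_m$ on $\conv Y_m$. Finally, $\kappa$ is a stability constant such that
\begin{equation}\label{eq:kappa}
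 \Big\|\sum_{i=1}^m t_iE^{m-i}\Big\|\le\kappa\max_{l\le m}|t_1+\cdots+t_l|\quad\mbox{for all } m\le k+1,\ t_i\in\R.
\end{equation}
In particular, $\|E^j\|\le\kappa$ for $j\le k$, and $\|y_m\|\le\kappa(\|y_0\|+\beta)$. For tracking costs $\ell_m(y)=\frac h2\|y-\bar y_m\|^2$ we thus have $L\le \kappa(\|y_0\|+\beta)+\max_m\|\bar y_m\|$.

The convex relaxation of (\ref{eq:control}) lives on $K=\prod_m\conv\Gamma_m$, where now
\[
 \Gamma_m=\left\{(\xi,c_m(\xi)/\gamma)\mid\xi\in X\right\}\subset[-1,1]^3.
\]
For $z\in K$, the first two components of the blocks generate states $y_m\in\conv Y_m$ by (\ref{eq:state}). The function
\[
 \hat f(z)=\sum_{m=1}^k\big(\ell_m(y_m)+h\gamma z_{m,3}\big)
\]
is convex, and $\hat f(\hat x)=f(x)$ for the lift $\hat x\in\prod_m\Gamma_m$ of $x\in X^k$. We measure sequences of vectors by the norm
\[
 \|z\|_\Sigma=\max_{l\le k}\|z_1+\cdots+z_l\|_\infty.
\]
Thus, $h\|z-z'\|_\Sigma$ is the integrated error used in mixed-integer control \cite{sager}. From (\ref{eq:kappa}) we get
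\begin{equation}\label{eq:lip}
 |\hat f(z)-\hat f(z')|\le(\gamma+\kappa\beta L)\,h\,\|z-z'\|_\Sigma\quad\mbox{for } z,z'\in K.
\end{equation}

One might try to contract within the convex relaxation and to round the result by a fixed continuous map. The following obstruction shows that (\ref{eq:lip}) then gives nothing better than $\sqrt h$.

\begin{proposition}[Price of continuity]\label{prop:sqrt}
Let $k=j(4j+1)$. For every continuous map $\xi:(\conv X)^k\to X^k$ there is a point $z$ with $\|\xi(z)-z\|_\Sigma\ge j/2\ge\sqrt k/5$.
\end{proposition}

\proof Suppose that $\|\xi(z)-z\|_\Sigma<j/2$ for all $z$. Split the blocks into $j$ consecutive groups of size $4j+1$. For $\theta\in[-1,1]^j$ let $z(\theta)$ have the blocks $\frac12(1+\theta_i,1-\theta_i)$ in group $i$. Denote the blocks of $\xi(z(\theta))$ by $(u_m,v_m)$, and let $\varphi_i(\theta)$ be the median of the numbers $u_m-v_m\in[-1,1]$ in group $i$. The functions $\varphi_i$ are continuous.

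The sum of these numbers differs from $(4j+1)\theta_i$ by less than $2j$. If $\theta_i=1$, it exceeds $2j+1$, so $\varphi_i(\theta)>0$. Likewise, $\varphi_i(\theta)<0$ if $\theta_i=-1$. By the Poincar\'e--Miranda theorem \cite{kulpa}, continuous functions with these signs on opposite facets of the cube have a common zero. There, each group contains a block with $u_m=v_m$, which must be bi-active. Hence $\sum_m(u_m+v_m)\le k-j$. The same sum for $z(\theta)$ equals $k$, and the two sums differ by less than $j$. This is a contradiction. \qed

The proof uses a family with $j$ parameters. Next we show that the error of order $j$ is the right one for such families. For a single point we use the argument of B\'ar\'any and Grinberg \cite{barany}. The interpolation by concatenation in time follows an idea of Antosiewicz and Cellina \cite{antosiewicz}.

\begin{lemma}[Rounding of families]\label{lem:family}
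Let $P$ be a finite simplicial complex of dimension at most $j$, and let $z:P\to K$ be continuous. Then there is a continuous map $\xi:P\to X^k$ whose lift satisfies
\[
 \|\hat\xi(p)-z(p)\|_\Sigma\le16j+14\quad\mbox{for all } p\in P.
\]
\end{lemma}

\proof We first round a single $z\in K$. By the Shapley--Folkman lemma \cite{starr}, a finite sum of points of the sets $\conv\Gamma_m\subset\R^3$ can be rewritten so that all but at most three summands lie in $\Gamma_m$. We go through $l=1,\ldots,k$ and keep a set of at most three open blocks. At stage $l$ we add block $l$ to this set, rewrite the open blocks without changing their sum, and freeze those lying in $\Gamma_m$. At the end, the open blocks are replaced by arbitrary points of $\Gamma_m$. After stage $l$ the $l$-th partial sum is still exact. Later at most three of its terms change, each by at most $2$ in total. So the rounding error in $\|\cdot\|_\Sigma$ is at most $6$.

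Now subdivide $P$ so that $z$ varies by at most $1$ in $\|\cdot\|_\Sigma$ on each simplex. Let $p^1,\ldots,p^N$ be the vertices, and let $\xi^i\in X^k$ be a rounding of $z(p^i)$ as above. Given $p\in P$ with barycentric coordinates $\mu_1,\ldots,\mu_N$, cut $[0,k]$ into consecutive intervals $I_1,\ldots,I_N$ of lengths $k\mu_1,\ldots,k\mu_N$. Let $\theta_{m,i}$ be the length of $I_i\cap[m-1,m]$, and put
\[
 \xi_m(p)=\sum_{i=1}^N(2\theta_{m,i}-1)_+\,\xi^i_m.
\]
At most one summand is nonzero, so $\xi_m(p)\in X$. The map $\xi$ is continuous.

At most $j+1$ of the intervals have positive length. For each of them, the indices $m$ with $[m-1,m]\subset I_i$ are consecutive and satisfy $\xi_m(p)=\xi_m^i$. Since $\|\hat\xi^i-z(p)\|_\Sigma\le7$, they contribute at most $14$ to any partial sum of $\hat\xi(p)-z(p)$. At most $j$ indices remain, and each contributes at most $2$. The total is at most $14(j+1)+2j$. \qed

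We can now repeat the sweep of Section 3. An optimal tail depends on the earlier blocks only through the current state. Therefore, only families with few parameters have to be rounded.

\begin{theorem}[Lifetimes in switching control]\label{thm:control}
Suppose that each set $Y_m$ lies within distance $\omega$ of some affine subspace of dimension at most $d$. Then the overshoot of (\ref{eq:control}) satisfies
\[
 \Delta\le64\,(d+1)\,(\gamma+\kappa\beta L)\,h+4\kappa L\,\omega.
\]
If (\ref{eq:control}) is regular, all W-stationary points except the global minimizer are paired, and the same bound holds for every lifetime.
\end{theorem}

\proof Fix $\eps>0$ and put $\eta=2\omega+\eps$.

{\bf Step 1: Sampling the states.} For $0\le m\le k$ project $Y_m$ orthogonally onto its affine subspace, and triangulate the latter by simplices of diameter at most $\eps$. The barycentric coordinates of the projection give a finite continuous partition of unity $\lambda_{m,i}$ on $Y_m$, of which at most $d+1$ members are nonzero at any point. Discard the members vanishing on $Y_m$, and choose $y^{m,i}\in Y_m$ with $\lambda_{m,i}(y^{m,i})>0$. Then
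\begin{equation}\label{eq:sample}
 \lambda_{m,i}(y)>0\quad\Longrightarrow\quad\|y-y^{m,i}\|\le\eta.
\end{equation}

{\bf Step 2: Relaxed tails.} For $y\in Y_m$ and $z\in K$ let $J_m(y,z)$ be the sum of the terms of $\hat f$ with index greater than $m$, where (\ref{eq:state}) is started from $y$ at time $m$. This function is convex in $z$, depends only on the blocks after $m$, and is Lipschitz in $y$ with constant $\kappa L$. Let $z^{m,i}\in K$ minimize $J_m(y^{m,i},\cdot)$.

Let $x\in X^k$ have the states $y_m$. If $\lambda_{m,i}(y_m)>0$, then (\ref{eq:sample}) gives
\[
 J_m(y_m,z^{m,i})\le J_m(y^{m,i},\hat x)+\kappa L\eta\le J_m(y_m,\hat x)+2\kappa L\eta.
\]
Let $G_m(x)\in K$ consist of the first $m$ blocks of $\hat x$, followed by the last $k-m$ blocks of $\sum_i\lambda_{m,i}(y_m)z^{m,i}$. By convexity,
\begin{equation}\label{eq:G}
 \hat f(G_m(x))\le f(x)+2\kappa L\eta,\quad 0\le m\le k.
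\end{equation}
Each $G_m(x)$ is compared with $x$ itself, so the errors do not accumulate in $m$.

{\bf Step 3: Rounding.} Let $P$ be the set of probability vectors $p=(p_{m,i})$, indexed by all $(m,i)$, with at most $2d+2$ nonzero entries. It is a simplicial complex of dimension at most $2d+1$. Lemma \ref{lem:family}, applied to $z(p)=\sum_{m,i}p_{m,i}z^{m,i}$, yields $\xi:P\to X^k$ with
\begin{equation}\label{eq:xi}
 \|\hat\xi(p)-z(p)\|_\Sigma\le32d+30.
\end{equation}
Let $p^m(x)\in P$ have the entries $\lambda_{m,i}(y_m)$ at the positions $(m,i)$ and zeros elsewhere.

{\bf Step 4: Sweep.} For $1\le m\le k$ and $t\in[0,1]$ we have
\[
 p=(1-t)\,p^m(x)+t\,p^{m-1}(x)\in P.
\]
Define $H^m(t,x)\in X^k$ by
\[
 H^m_l(t,x)=\left\{\begin{array}{ll}
 x_l & \mbox{for } l<m,\\
 (1-2t)_+\,x_m+(2t-1)_+\,\xi_m(p) & \mbox{for } l=m,\\
 \xi_l(p) & \mbox{for } l>m.
 \end{array}\right.
\]
These maps are continuous, $H^k(0,x)=x$, and $H^m(1,x)=H^{m-1}(0,x)$ for $m\ge2$. The map $H^1(1,x)=\xi(p^0(x))$ is constant, since $Y_0=\{y_0\}$. So $H^k,\ldots,H^1$ together form a contraction of $X^k$.

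Compare the lift of $H^m(t,x)$ with $G=(1-t)G_m(x)+tG_{m-1}(x)$. Their blocks agree for $l<m$ and differ by at most $2$ for $l=m$. For $l>m$ they are $\hat\xi_l(p)$ and $z_l(p)$, respectively. By (\ref{eq:xi}), their distance in $\|\cdot\|_\Sigma$ is at most $2+2(32d+30)\le64(d+1)$. Now (\ref{eq:lip}), (\ref{eq:G}), and the convexity of $\hat f$ give
\[
 f(H^m(t,x))\le f(x)+2\kappa L\eta+64\,(d+1)\,(\gamma+\kappa\beta L)\,h.
\]
It remains to let $\eps\to0$ and to apply Lemma \ref{lem:life}(b). \qed

The following example shows that the order $h$ cannot be improved. It also shows that convexity of the state cost cannot be replaced by convexity of $f$.

\begin{example}[Role of convexity]\label{ex:control}
Let $Y=\R$, $E=1$, $y_0=0$, $B_1=1$, and $B_2=-1$. Put $c_m=u^2+v^2-u-v$ for all $m$, and $\ell_m=0$ for $m<k$.

First, take $\ell_k=0$. The constant controls $(1/2,0)$ and $(0,1/2)$ have value $-1/4$. On every path between them some block becomes bi-active, and there $f\ge-1/4+h/4$. Hence $\Delta\ge h/4$.

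Second, take the concave function $\ell_k(y)=-y^2/4$. Since $y_k^2\le2h\sum_m(u_m^2+v_m^2)$, the objective $f$ is still strictly convex on $\R^{2k}$. The constant controls $(2/3,0)$ and $(0,2/3)$ have value $-1/3$. Every path between them meets $y_k=0$, where $f\ge-1/4$. Hence $\Delta\ge1/12$ on every mesh. \qed
\end{example}

We conclude with the two standard discretizations. Part (b) covers the implicit Euler scheme for the heat equation, with $Y$ a finite element space carrying the $L^2$-norm. The order in part (a) is optimal by Example \ref{ex:control}. We do not know whether the logarithmic factor in part (b) is needed.

\begin{corollary}[Mesh refinement]\label{cor:rates}
The overshoot of (\ref{eq:control}), and in the regular case every lifetime, is bounded as follows.
\begin{itemize}
\item[(a)] {\bf (Ordinary differential equations)} If $\dim Y=n$ and $E=I+hA$, the bound is
\[
 64\,(n+1)\left(\gamma+e^{\|A\|}\beta L\right)h.
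\]
\item[(b)] {\bf (Parabolic equations)} If $E=(I+hA)^{-1}$ with $A$ self-adjoint and positive semidefinite, the bound is
\[
 128\left(\lceil\log_2k\rceil^2+2\right)(\gamma+2\beta L)\,h,
\]
independently of $A$ and of $\dim Y$.
\end{itemize}
\end{corollary}

\proof With $s_i=t_1+\cdots+t_i$, summation by parts gives
\begin{equation}\label{eq:abel}
 \sum_{i=1}^mt_iE^{m-i}=s_mI+\sum_{i=1}^{m-1}s_i\,E^{m-i-1}(E-I).
\end{equation}

(a) By (\ref{eq:abel}), condition (\ref{eq:kappa}) holds with $\kappa=(1+h\|A\|)^k\le e^{\|A\|}$. Apply Theorem \ref{thm:control} with $d=n$ and $\omega=0$.

(b) The map $E$ is self-adjoint with eigenvalues in $(0,1]$. Evaluating (\ref{eq:abel}) on eigenvectors shows that we may take $\kappa=2$. Write $E=e^{-W}$ with $W$ positive semidefinite, and put $Q=\lceil\log_2k\rceil$. We use the standard device of Taylor expansion on dyadic time intervals. For $1\le j<k$ choose $n\in\{1,2,4,\ldots,2^{Q-1}\}$ with $n\le j<2n$. For every $\mu\ge0$,
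\[
 0\le e^{-j\mu}-e^{-2n\mu}\sum_{q<Q}\frac{((2n-j)\mu)^q}{q!}\le e^{-2n\mu}\sum_{q\ge Q}2^{-q}\,\frac{(2n\mu)^q}{q!}\le2^{-Q}\le h.
\]
Let $V$ be spanned by $B_1$, $B_2$, and the vectors $W^qE^{2n}B_s$, where $s=1,2$, $0\le q<Q$, and $n$ is as above. Then $\dim V\le2Q^2+2$, and by the spectral theorem $\dist(E^jB_s,V)\le h\|B_s\|$ for $0\le j<k$. Since
\[
 y_m=E^my_0+h\sum_{j=0}^{m-1}E^j(u_{m-j}B_1+v_{m-j}B_2),
\]
the set $Y_m$ lies within distance $h\beta$ of $E^my_0+V$. Theorem \ref{thm:control} with $d=2Q^2+2$ and $\omega=h\beta$ gives the assertion. \qed

\end{document}
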